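\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{times}
\usepackage{geometry}
\usepackage{hyperref}
\journal{}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}

\newcommand{\prob}[1]{\textsc{#1}}
\newcommand{\fc}{f^{\mathrm{CSR}}}
\newcommand{\fl}{f^{\mathrm{LSR}}}
\newcommand{\nph}{\textsf{NP}-hard}
\newcommand{\wah}{\textsf{W[1]}-hard}
\newcommand{\wbh}{\textsf{W[2]}-hard}
\newcommand{\own}{\operatorname{own}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\EP}[3]{\begin{center}\small
\begin{tabular}{|ll|}\hline
\multicolumn{2}{|l|}{\textsc{#1}}\\[2mm]
\textbf{Input:}&\parbox[t]{0.8\columnwidth}{#2\vspace*{1mm}}\\
\textbf{Question:}&\parbox[t]{0.8\columnwidth}{#3\vspace*{1mm}}\\ \hline
\end{tabular}\end{center}}

\begin{document}

\begin{frontmatter}

\title{Group Control for Procedural Rules:\\ Single-Crossing Domains and Self-Qualification}
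\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study \prob{Group Control by Adding Individuals} (\prob{GCAI}) for the consensus-start-respecting rule and the liberal-start-respecting rule on single-crossing profiles. These include all profiles with consecutive qualifications or consecutive disqualifications. We show that the complexity depends on where individuals stand relative to their own ballots. On single-crossing profiles, \prob{GCAI} for both rules is {\wbh} with respect to the number of added individuals. However, it is polynomial-time solvable for the consensus-start-respecting rule if, in addition, everyone qualifies herself. More generally, it is polynomial-time solvable for both rules whenever the profile obtained by letting everyone qualify herself is single-crossing. Allowing two crossings makes these cases {\nph} and {\wah}.

The positive results come from one algorithm. We isolate a configuration that we call a displaced individual. Given a single-crossing axis on which $r$ of the $n$ individuals are displaced, we solve \prob{GCAI} for both rules in $2^{O(r)}n^{O(1)}$ time. The algorithm also yields the known polynomial-time results for consecutive domains, and the factor $2^{O(r)}$ cannot be replaced by $2^{o(r)}$ unless the Exponential Time Hypothesis fails.
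\end{abstract}

\end{frontmatter}

\section{Introduction}

In group identification, the members of a society state which members possess some qualification, and a rule turns these ballots into a set of socially qualified individuals~\cite{KR}. A procedural rule begins with an initial set and repeatedly admits everyone who is qualified by someone already admitted. The consensus-start-respecting rule $\fc$ begins with the individuals qualified by all, and the liberal-start-respecting rule $\fl$ begins with those who qualify themselves.

\prob{Group Control by Adding Individuals} (\prob{GCAI}) asks whether a set of distinguished individuals can be made socially qualified by bringing in at most $k$ outsiders. It is {\nph} for both rules~\cite{YD18}. Yang and Dimitrov~\cite{YD22} solved it in $2^{\ell}n^{O(1)}$ time for $n$ individuals of whom $\ell$ are distinguished. They also considered profiles in which everyone qualifies an interval of a common axis (QC), or everyone disqualifies an interval (DQC). On DQC profiles they gave polynomial-time algorithms for both rules. On QC profiles they gave one for $\fc$ and proved hardness for $\fl$. Their polynomial-time algorithms all reduce the problem to instances with at most two distinguished individuals.

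Both restrictions ignore who casts which ballot: they are preserved when the ballots are permuted among the individuals. Procedural rules, however, follow chains in which each individual is first judged and then judges others. This suggests a question that does not arise when voters and candidates are different people. \emph{Does the position of an individual relative to her own ballot affect the complexity of control?}

We answer this question for single-crossing profiles, which include both QC and DQC profiles. On this domain \prob{GCAI} is {\wbh} with respect to $k$ for both rules (Theorem~\ref{thm-hard-sc}). Yet for $\fc$ it becomes polynomial-time solvable if everyone qualifies herself. For both rules, it is polynomial-time solvable if the profile is single-crossing after all self-opinions are set to~$1$ (Theorem~\ref{thm-reflexive}). Optimal solutions in these cases can form arbitrary trees, so the reduction to two distinguished individuals is not available. We prove instead that a solution can always be arranged as a tree in which every subtree is responsible for an interval of the axis (Lemma~\ref{lem-tree}).

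Only one configuration, a \emph{displaced} individual, obstructs this argument. Given a single-crossing axis with $r$ displaced individuals, we solve \prob{GCAI} for both rules in $2^{O(r)}n^{O(1)}$ time. In fact, any given set of $r$ individuals may violate the domain restriction arbitrarily (Theorem~\ref{thm-gcai}). The case $r=0$ of the underlying algorithm covers all three polynomial-time cases of~\cite{YD22}, and the exponent is optimal up to a constant factor under the Exponential Time Hypothesis (Corollary~\ref{cor-eth}).

Finally, the polynomial-time results do not extend to two crossings unless $\textsf{P}=\textsf{NP}$ (Theorem~\ref{thm-hard-two}). As an application, suppose that everyone judges by her own positively weighted sum of attributes and meets her own standard. Then \prob{GCAI} for $\fc$ is polynomial-time solvable with two attributes and {\nph} with three (Corollary~\ref{cor-attributes}).

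\section{Related Works}

The complexity of group control was first studied in~\cite{YD18}. Further control and bribery problems were treated by Erd\'elyi, Reger, and Yang~\cite{ERY}, Boehmer et al.~\cite{BBKL}, Junker~\cite{J1,J2}, and Erd\'elyi and Yang~\cite{EY}. Consecutive qualifications were studied for consent rules in~\cite{YD23}. The work closest to ours is~\cite{YD22}, from which we take the translation of \prob{GCAI} into a directed Steiner tree problem. Our Theorem~\ref{thm-hard-sc} is a small adaptation of a reduction given there. We know of no earlier work on group control for single-crossing profiles.

Single-crossing approval profiles were studied by Elkind and Lackner~\cite{EL} under the name \emph{possibly single-crossing}. Constantinescu and Wattenhofer~\cite{CW} showed how to recognize them in polynomial time. In combinatorial geometry the same structures are called ABA-free hypergraphs, and they describe points and upper pseudo-halfplanes (see Keszegh and P\'alv\"olgyi~\cite{KP}). Allowing a few exceptional ballots follows the study of nearly single-peaked electorates~\cite{FHH}. That loops can make a class of digraphs algorithmically simpler was shown, for intersection digraphs and domination-type problems, by Jaffke, Kwon, and Telle~\cite{JKT}.

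We use two known algorithmic techniques. The first restricts the Dreyfus--Wagner recurrence~\cite{DW} to intervals of terminals, as Erickson, Monma, and Veinott~\cite{EMV} did for planar graphs with all terminals on one face. Our digraphs can be dense, and our contribution is to show that the restriction is nevertheless exact. The second is the rank-based method of Bodlaender et al.~\cite{BCKN}, which we apply to the exceptional individuals.

\section{Preliminaries}

We write $[i]=\{1,\dots,i\}$. An \emph{axis} on a finite set is a linear order $<$ on it. An \emph{interval} is a possibly empty set of consecutive elements.

\subsection{Social Aggregation Rules}

A \emph{profile} over a set $N$ of $n$ individuals is a map $\varphi\colon N\times N\to\{0,1\}$, where $\varphi(a,b)=1$ means that $a$ qualifies $b$. The \emph{ballot} of $a$ is $Q(a)=\{b\mid\varphi(a,b)=1\}$, and $Q(Z)=\bigcup_{a\in Z}Q(a)$ for $Z\subseteq N$. A profile is \emph{reflexive} if everyone qualifies herself. Its \emph{reflexive closure} is obtained by setting $\varphi(a,a)=1$ for all $a$. The \emph{incidence graph} $G_\varphi$ has vertex set $N$ and an arc $(a,b)$ whenever $b\in Q(a)$.

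For $T\subseteq N$, the two rules return the following sets of \emph{socially qualified} individuals.
\begin{description}
\item[Consensus-start-respecting rule.] $\fc(\varphi,T)$ is the set of vertices reachable in $G_\varphi[T]$ from the members of $T$ who are qualified by all members of $T$.
\item[Liberal-start-respecting rule.] $\fl(\varphi,T)$ is the set of vertices reachable in $G_\varphi[T]$ from the members of $T$ who qualify themselves.
\end{description}
If $a^*\in T$ is qualified by all members of $T$, then $a^*$ qualifies every other such individual. Hence $\fc(\varphi,T)$ is the set of vertices reachable in $G_\varphi[T]$ from $a^*$ alone~\cite[Lemma~1]{YD22}.

\subsection{Single-Crossing Domains}
\label{sec-domains}

Fix an axis on $N$. A profile is QC if every $Q(a)$ is an interval, and DQC if every $N\setminus Q(a)$ is an interval. It is \emph{$c$-crossing} if there are no individuals $a,b$ and $x_1<\dots<x_{c+2}$ such that the $x_i$ lie alternately in $Q(a)\setminus Q(b)$ and in $Q(b)\setminus Q(a)$. We call $1$-crossing profiles \emph{single-crossing} (SC). Thus SC forbids
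\begin{equation}
\label{eq-sc}
x<y<z,\qquad x,z\in Q(a)\setminus Q(b),\qquad y\in Q(b)\setminus Q(a).
\end{equation}
When no axis is specified, these terms mean that a suitable axis exists.

The usual definition of single-crossing orders those who judge, rather than those who are judged. The two definitions give the same profiles~\cite[Proposition~2.16]{KP}. An axis avoiding~\eqref{eq-sc} can be found in polynomial time if one exists: apply the algorithm of~\cite{CW} to the election in which voter $x$ approves candidate $a$ exactly when $x\in Q(a)$.

A profile is a \emph{$d$-attribute profile} if each individual $a$ has attributes $\xi(a)\in\mathbb R^d$, positive weights $\omega(a)\in\mathbb R_{>0}^d$, and a threshold $\theta(a)$, such that
\[
Q(a)=\{b\in N\mid \omega(a)\cdot\xi(b)\geq\theta(a)\}.
\]

The next notion relates an individual to her own ballot. An individual $v$ is \emph{displaced} on an axis if there are individuals $e,g,z,x$ such that $z$ lies strictly between $v$ and $x$, and
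\[
Q(e)\cap\{v,z,x\}=\{v\},\quad
Q(g)\cap\{v,z,x\}=\{z\},\quad
Q(v)\cap\{v,z,x\}=\{x\}.
\]
Informally, $v$ receives support on one side of $z$ and gives support on the other. A profile is \emph{orderly} on an axis if it is SC on that axis and nobody is displaced. Both properties are preserved when individuals are deleted. Moreover, deleting all displaced individuals from an SC profile leaves an orderly profile.

Part~(a) of the following lemma is standard (cf.~\cite{EL,KP}).

\begin{lemma}
\label{lem-examples}
\begin{enumerate}
\item[(a)] QC and DQC profiles are SC on their respective axes. Every $2$-attribute profile is SC.
\item[(b)] An individual who qualifies herself is not displaced on any axis.
\item[(c)] A DQC profile is orderly on its axis. So is a QC profile in which some individual is qualified by everyone.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In~\eqref{eq-sc}, neither $Q(a)$ nor $N\setminus Q(b)$ is an interval. For a $2$-attribute profile, scale weights and thresholds so that $\omega(a)=(\alpha_a,1)$, and sort the individuals by their first attribute $\xi_1$. The quantity $(\alpha_a-\alpha_b)\xi_1(x)-\theta(a)+\theta(b)$ is monotone along this axis. It is positive on $Q(a)\setminus Q(b)$ and negative on $Q(b)\setminus Q(a)$, which excludes~\eqref{eq-sc}.

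(b) The definition requires $v\notin Q(v)$.

(c) Suppose that $v$ is displaced. Then $g$ disqualifies $v$ and $x$ but not $z$, so the profile is not DQC on this axis. If it is QC, the intervals $Q(e)$ and $Q(v)$ lie on opposite sides of $z$, so nobody is qualified by everyone.
\end{proof}

Our algorithm tolerates exceptions and changes of self-opinions. A \emph{layout of $\varphi$ with $r$ exceptions} consists of a set $M\subseteq N$ of $r$ individuals, an axis on $N\setminus M$, and a profile $\psi$ over $N\setminus M$ that is orderly on this axis and agrees with $\varphi$ on all pairs of distinct individuals. Nothing is assumed about the opinions held by, or about, the members of $M$.

\subsection{Group Control}

For a rule $f$, we study the following problem.

\EP{Group Control by Adding Individuals (GCAI)}
{A profile $\varphi$ over $N$, sets $\emptyset\neq S\subseteq T\subseteq N$, and an integer $k$.}
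{Does $S\subseteq f(\varphi,T\cup U)$ hold for some $U\subseteq N\setminus T$ with $|U|\leq k$?}

The members of $S$ are the \emph{distinguished} individuals.

\subsection{Parameterized Complexity}

We use the standard notions of fixed-parameter tractability and of \textsf{W[1]}- and \textsf{W[2]}-hardness~\cite{Cygan}. Of the Exponential Time Hypothesis (ETH) we need one consequence: \prob{Vertex Cover} on graphs $(V,E)$ has no $2^{o(|V|+|E|)}$-time algorithm~\cite[Chapter~14]{Cygan}.

\subsection{Useful Problems}

As in~\cite{YD22}, our algorithms go through the following problem.

\EP{Directed Vertex Weighted Steiner Tree (DVWST)}
{A digraph $G$, a nonempty set $X$ of terminals, a root $\rho\notin X$, nonnegative integer vertex weights $w$, and an integer $p$.}
{Is there a set $J\subseteq V(G)\setminus(X\cup\{\rho\})$ of weight at most $p$ such that all terminals are reachable from $\rho$ in $G[J\cup X\cup\{\rho\}]$?}

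Our hardness proofs start from the next two problems.

\EP{Red-Blue Dominating Set (RBDS)}
{A bipartite graph $(R\cup B,E)$ with $B\neq\emptyset$, and an integer $\kappa$.}
{Is there a set of at most $\kappa$ vertices of $R$ containing a neighbor of every vertex of $B$?}

\EP{Grid Tiling with $\leq$}
{Integers $\kappa\geq2$ and $m$, and nonempty sets $C_{i,j}\subseteq[m]\times[m]$ for $i,j\in[\kappa]$.}
{Can one choose $(x_{i,j},y_{i,j})\in C_{i,j}$ for all $i,j$ so that $x_{i,j}\leq x_{i+1,j}$ whenever $i<\kappa$, and $y_{i,j}\leq y_{i,j+1}$ whenever $j<\kappa$?}

Both are {\nph}. With respect to $\kappa$, the first is {\wbh}~\cite{Cygan} and the second is {\wah} (see~\cite{MS} and~\cite[Section~14.4]{Cygan}).

\section{Our Results}

We first give the algorithms. We then show that neither the restriction on displaced individuals nor the restriction to one crossing can be dropped.

\subsection{Orderly Profiles}

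The following example shows how orderly profiles differ from the tractable consecutive cases. Let the individuals be the nodes of any rooted tree. Each individual qualifies the root, her own children, and the children of all her ancestors. This profile is reflexive. It is also SC in preorder, because two ballots are either nested or have their two differences in disjoint subtrees. Let $S$ be the set of leaves, and let $T$ consist of $S$ and the root. A proper descendant of a node $v$ is qualified only by individuals in the subtree of $v$. Under $\fc$, therefore, all remaining nodes must be added. So an optimal solution may branch arbitrarily often.

The next lemma shows that, in an orderly profile, the branching can always be made to follow the axis. Its proof is modeled on maintaining the upper envelope of a set of lines under insertions.

\begin{lemma}
\label{lem-tree}
Consider a profile over $V$ that is orderly on an axis $<$, and let $v_1,\dots,v_q$ be distinct individuals. There are a tree with an extra root $\bot$ and further nodes $v_1,\dots,v_q$, and a map $\own$ from $V$ to the nodes of this tree, with the following properties.
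\begin{enumerate}
\item[(i)] If $v_i\in Q(\{v_1,\dots,v_{i-1}\})$, then the parent of $v_i$ is some $v_j$ with $j<i$ and $v_i\in Q(v_j)$.
\item[(ii)] If $x\in Q(\{v_1,\dots,v_q\})$, then $\own(x)\neq\bot$ and $x\in Q(\own(x))$.
\item[(iii)] For every node $u$, the set $I(u)$ of individuals owned by nodes in the subtree of $u$ is an interval.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $q$. For $q=0$, let $\bot$ own everyone.

We change owners only by \emph{transfers}. A transfer takes an interval $J$ and an individual $y$ such that $J\cup\{y\}$ is an interval. It gives all of $J$ either to $e=\own(y)$ or to a new child of $e$. Transfers preserve~(iii). Indeed, a new child owns exactly $J$. If the subtree of an old node $u$ contains $e$, then $y\in I(u)$, and $I(u)$ becomes the interval $I(u)\cup J$. Otherwise $y\notin I(u)$, so $I(u)$ cannot have elements on both sides of $J\cup\{y\}$. Then $I(u)\setminus J=I(u)\setminus(J\cup\{y\})$ is an interval.

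Suppose that $v_1,\dots,v_{q-1}$ have been inserted. Put $v=v_q$ and $C=Q(\{v_1,\dots,v_{q-1}\})$. Let $J_0$ be the smallest interval containing $Q(v)\setminus C$. Then
\begin{equation}
\label{eq-hull}
J_0\cap C\subseteq Q(v).
\end{equation}
For otherwise some $z\in(J_0\cap C)\setminus Q(v)$ and the two ends of $J_0$ would form the pattern~\eqref{eq-sc} for the ballots of $v$ and $\own(z)$.

\emph{Case 1: $v\notin C$.} Choose $y\in J_0$, or any $y$ if $J_0$ is empty. Make $v$ a child of $\own(y)$ and transfer $J_0$ to $v$.

\emph{Case 2: $v\in C$, and $J_0$ is empty or contains $v$.} Make $v$ a child of $\own(v)$, who qualifies $v$, and transfer $J_0$ to $v$, taking $y=v$.

\emph{Case 3: $v\in C$ and $v\notin J_0\neq\emptyset$.} By symmetry, assume that $v<x$, where $x=\min J_0$. Note that $x\in Q(v)\setminus C$. Let $y$ be the last individual with $v\leq y<x$ whose owner is an individual who qualifies $v$. Such a $y$ exists, since $v$ herself is one. Put $e=\own(y)$. We claim that
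\begin{equation}
\label{eq-gap}
z\in C\ \text{ and }\ y<z<x\quad\Longrightarrow\quad z\in Q(e)\cup Q(v).
\end{equation}
Suppose that $z$ is a counterexample, and let $g=\own(z)$. Then $g$ qualifies $z$, and $g$ does not qualify $v$ by the choice of $y$. Neither $e$ nor $g$ qualifies $x$, as $x\notin C$. Hence
\[
Q(e)\cap\{v,z,x\}=\{v\}\qquad\text{and}\qquad Q(g)\cap\{v,z,x\}=\{z\}.
\]
If $v\in Q(v)$, then $v<z<x$ is the pattern~\eqref{eq-sc} for the ballots of $v$ and $g$. If $v\notin Q(v)$, then $v$ is displaced. This proves~\eqref{eq-gap}.

Let $y'$ be the last member of $Q(e)\setminus Q(v)$ strictly between $y$ and $x$, and let $y'=y$ if there is none. Put
\[
J_1=\{z\mid y<z\leq y'\},\qquad J_2=\{z\mid y'<z\leq\max J_0\}.
\]
By~\eqref{eq-hull}, \eqref{eq-gap}, and the choice of $y'$, we have $J_2\cap C\subseteq Q(v)$. We also have $J_1\cap C\subseteq Q(e)$. Indeed, by~\eqref{eq-gap}, a counterexample $z$ would lie in $Q(v)\setminus Q(e)$, and $z<y'<x$ would be the pattern~\eqref{eq-sc} for $v$ and $e$. Now transfer $J_1$ to $e$, after which $e$ owns $y'$. Then make $v$ a child of $e$ and transfer $J_2$ to $v$.

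In each case, (i) holds by the choice of the parent, and (iii) holds because we only made transfers. All of $Q(v)\setminus C$ goes to $v$, and every transferred member of $C$ goes to an individual who qualifies her. So (ii) holds as well.
\end{proof}

Lemma~\ref{lem-tree} allows a dynamic program to consider intervals of terminals in place of arbitrary subsets. This leads to the following theorem, whose proof is in the Appendix. Running times count arithmetic operations on the weights.

\begin{theorem}
\label{thm-steiner}
Consider a \prob{DVWST} instance with $n$ vertices and $\ell$ terminals in which $G-\rho$ is the incidence graph of a profile $\varphi$. Given a layout of $\varphi$ with $r$ exceptions, the instance can be solved in $2^{O(r)}n^{O(1)}$ time. If $r=0$, it can be solved in $O(\ell^2n^2)$ time.
\end{theorem}

We now return to group control.

\begin{theorem}
\label{thm-gcai}
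Given a layout of the profile with $r$ exceptions, \prob{GCAI} for $\fc$ and for $\fl$ can be solved in $2^{O(r)}n^{O(1)}$ time. In particular, this holds given an SC axis on which $r$ individuals are displaced. If $r=0$ and $\ell=|S|$, the running time is $O(\ell^2n^3)$ for $\fc$ and $O(\ell^2n^2)$ for $\fl$.
\end{theorem}

\begin{proof}
We follow the reductions of~\cite{YD22}. We do not merge vertices, so that the layout is preserved. In each \prob{DVWST} instance below, the terminals are $S$ and the budget is $k$. Individuals outside $T$ have weight~$1$, and all other vertices have weight~$0$.

For $\fl$, add to $G_\varphi$ a root $\rho$ with an arc to every $a$ such that $\varphi(a,a)=1$. By the definition of $\fl$, this gives an equivalent instance, to which Theorem~\ref{thm-steiner} applies.

For $\fc$, let $N(a^*)$ be the set of individuals who qualify $a^*$. For each $a^*$ with $T\cup\{a^*\}\subseteq N(a^*)$, form a subinstance by adding to $G_\varphi[N(a^*)]$ a root $\rho$ and the single arc $(\rho,a^*)$. The layout restricts to $N(a^*)$, so Theorem~\ref{thm-steiner} applies to each of these at most $n$ subinstances.

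Suppose that $J$ solves the subinstance for $a^*$, and let $U=J\setminus T$. Since $S\neq\emptyset$, we have $a^*\in T\cup U$. Everyone in $T\cup U$ qualifies $a^*$, and $S$ is reachable from $a^*$ in $G_\varphi[T\cup U]$. Hence $U$ solves the \prob{GCAI} instance. Conversely, if $U$ solves it, then some $a^*\in T\cup U$ is qualified by all of $T\cup U$, and $S$ is reachable from $a^*$ in $G_\varphi[T\cup U]$. Hence $(T\cup U)\setminus S$ solves the subinstance for $a^*$.

Finally, given an SC axis, the displaced individuals can be listed in polynomial time, and taking them as the exceptions gives a layout.
\end{proof}

This gives a common proof of the polynomial-time results in~\cite[Theorems~5 and~7]{YD22}. By Lemma~\ref{lem-examples}(c), a DQC profile is orderly. For a QC profile and the rule $\fc$, the same lemma shows that the profile of each subinstance is orderly, since everyone in $N(a^*)$ qualifies $a^*$.

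In the following new cases, neither an axis nor a layout needs to be supplied.

\begin{theorem}
\label{thm-reflexive}
\begin{enumerate}
\item[(a)] On SC profiles in which at most $r$ individuals disqualify themselves, \prob{GCAI} for $\fc$ can be solved in $2^{O(r)}n^{O(1)}$ time. In particular, it is polynomial-time solvable on reflexive SC profiles.
\item[(b)] On profiles whose reflexive closure is SC, \prob{GCAI} is polynomial-time solvable for both $\fc$ and $\fl$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), compute an SC axis as described in Section~\ref{sec-domains}. By Lemma~\ref{lem-examples}(b), at most $r$ individuals are displaced on it. For (b), compute an SC axis of the reflexive closure. By the same lemma, the closure is orderly on this axis, so it gives a layout without exceptions. In both cases, apply Theorem~\ref{thm-gcai}.
\end{proof}

Part (b) also locates the source of the hardness for $\fl$ on QC profiles~\cite[Theorem~6]{YD22}. That hardness disappears if each nonempty ballot contains, or is adjacent to, the individual who casts it, since the reflexive closure is then QC.

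\subsection{Beyond Orderly Profiles}

Both of our reductions produce ballots of the following form.

\begin{lemma}
\label{lem-realize}
Let an axis consist of a nonempty initial part $N_1$ followed by a part $N_2$. Suppose that every ballot is the union of a nonempty prefix of $N_1$ and an interval of $N_2$. Then the profile is $2$-crossing and is a $3$-attribute profile. If $|N_1|=1$, it is a $2$-attribute profile.
\end{lemma}

\begin{proof}
Any two ballots are nested on $N_1$, so an alternating sequence has at most one element there. By Lemma~\ref{lem-examples}(a), it has at most two elements in $N_2$. Hence the profile is $2$-crossing.

Along the axis, number the members of $N_1$ by $0,1,\dots$ and those of $N_2$ by $1,\dots,L$. Put $D=L^2+1$. Give member $i$ of $N_1$ the attributes $(0,-i,D)$, and member $z$ of $N_2$ the attributes $(z,0,-z^2)$. Consider a ballot with prefix $\{0,\dots,j\}$ and interval $\{\alpha,\dots,\beta\}$, where we put $\alpha=\beta=1/2$ if the interval is empty. Use the threshold $\alpha\beta$ and the positive weights
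\[
\Bigl(\alpha+\beta,\ \frac{D-\alpha\beta}{j+1/2},\ 1\Bigr).
\]
Member $i$ of $N_1$ meets the threshold exactly when $i\leq j+1/2$. Member $z$ of $N_2$ meets it exactly when $(z-\alpha)(z-\beta)\leq0$. This gives the required ballot. If $|N_1|=1$, the second attribute is always zero and can be omitted.
\end{proof}

We first drop the restriction on displaced individuals. For $\fl$, hardness on SC profiles already follows from~\cite[Theorem~6]{YD22}. We adapt that reduction so that it covers $\fc$ too.

\begin{theorem}
\label{thm-hard-sc}
For both $\fc$ and $\fl$, \prob{GCAI} is {\nph} and is {\wbh} with respect to $k$ on $2$-attribute profiles, and hence on SC profiles.
\end{theorem}

\begin{proof}
Take an \prob{RBDS} instance with graph $(R\cup B,E)$ and bound $\kappa$. Let $N_1=\{a^*\}$. Let $N_2$ list first $R$, then the edges grouped by their ends in $R$, and then $B$. Everyone qualifies $a^*$. The only other qualifications are these:
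\begin{itemize}
\item $a^*$ qualifies all of $R$;
\item each vertex of $R$ qualifies its incident edges;
\item each edge qualifies its end in $B$.
\end{itemize}
By Lemma~\ref{lem-realize}, this is a $2$-attribute profile. Put $S=B$, $T=\{a^*\}\cup E\cup B$, and $k=\kappa$.

For every $U\subseteq R$, both rules start from $\{a^*\}$ in $T\cup U$. The socially qualified individuals are therefore $a^*$, the members of $U$, their incident edges, and the neighbors of $U$ in $B$. So $U$ solves the \prob{GCAI} instance if and only if it solves the \prob{RBDS} instance.
\end{proof}

Next we keep reflexivity, so that nobody is displaced, but allow a second crossing.

\begin{theorem}
\label{thm-hard-two}
\prob{GCAI} for $\fc$ is {\nph} and is {\wah} with respect to $k$ on reflexive $2$-crossing profiles that are also $3$-attribute profiles. The same holds for $\fl$ on profiles whose reflexive closure is of this kind.
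\end{theorem}

\begin{proof}
We reduce from \prob{Grid Tiling with $\leq$}. Order the cells $(i,j)$ lexicographically. The part $N_1$ begins with an individual $a^*$. It continues with an \emph{option} $a(i,j,x,y)$ for each cell $(i,j)$ and each $(x,y)\in C_{i,j}$. The options are sorted by cell, and within a cell by nonincreasing $y$. The part $N_2$ is the concatenation, over $j\in[\kappa]$, of the sequences
\[
s(1,j),\ t(1,j,m),\dots,t(1,j,1),\ s(2,j),\ t(2,j,m),\dots,t(\kappa-1,j,1),\ s(\kappa,j).
\]
Everyone qualifies $a^*$ and herself, and $a^*$ also qualifies the options of cell $(1,1)$. In addition, the option $a(i,j,x,y)$ qualifies
\begin{itemize}
\item all options of cell $(i,j)$ and of earlier cells;
\item the options $a(i,j+1,x',y')$ with $y'\geq y$, if $j<\kappa$;
\item all options of cell $(i+1,1)$, if $j=\kappa$ and $i<\kappa$;
\item $s(i,j)$, all $t(i-1,j,z)$ with $z\leq x$ if $i>1$, and all $t(i,j,z)$ with $z>x$ if $i<\kappa$.
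\end{itemize}
There are no other qualifications. The profile is reflexive, and Lemma~\ref{lem-realize} applies to it. For $\fl$, change the self-opinion of everyone except $a^*$ to~$0$. Put $S=N_2$, $T=S\cup\{a^*\}$, and $k=\kappa^2$. Two distinct members of $S$ have only $a^*$ in common on their ballots. Hence each rule starts from $\{a^*\}$ in its profile, whichever options are added.

$(\Rightarrow)$ Given a tiling, add the $\kappa^2$ corresponding options. The first is qualified by $a^*$, and each qualifies the next because $y_{i,j}\leq y_{i,j+1}$. So they are all socially qualified, as are all $s(i,j)$. If $z>x_{i,j}$, then $t(i,j,z)$ is qualified by the option added in cell $(i,j)$. Otherwise $z\leq x_{i,j}\leq x_{i+1,j}$, and she is qualified by the option added in cell $(i+1,j)$.

$(\Leftarrow)$ Let $U$ be a solution. Apart from herself, only options of cell $(i,j)$ qualify $s(i,j)$. As $|U|\leq\kappa^2$, the set $U$ contains exactly one option $a(i,j,x_{i,j},y_{i,j})$ of each cell, and all of them are socially qualified. For $i<\kappa$, the only added option that can qualify $t(i,j,x_{i,j})$ is that of cell $(i+1,j)$. Hence $x_{i,j}\leq x_{i+1,j}$.

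For $j<\kappa$, take a path in $G_\varphi[T\cup U]$ from $a^*$ to the option added in cell $(i,j+1)$. Consider its first vertex that is an option of a cell later than $(i,j)$. The preceding vertex is neither $a^*$ nor a member of $S$, since these qualify no such option. Options qualify options at most one cell ahead. So this arc leads from cell $(i,j)$ to cell $(i,j+1)$, and $y_{i,j}\leq y_{i,j+1}$.
\end{proof}

\section{Concluding Remarks}

We showed that, on single-crossing profiles, the hardness of \prob{GCAI} for the two procedural rules is due to displaced individuals. Self-qualification rules them out, and so do the consecutive restrictions in the cases that were known to be tractable. Table~\ref{tab-summary} collects the results.

\begin{table}[ht]
\caption{Complexity of \prob{GCAI}. Each row holds for both $\fc$ and $\fl$, and parameterized hardness is with respect to $k$. The first row was known for $\fl$~\cite{YD22}.}
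\label{tab-summary}
\medskip\centering
\begin{tabular}{|l|l|}\hline
profiles & complexity\\ \hline
SC & {\wbh} (Thm.~\ref{thm-hard-sc})\\ \hline
SC on a given axis with $r$ displaced individuals & $2^{O(r)}n^{O(1)}$ (Thm.~\ref{thm-gcai})\\ \hline
reflexive closure is SC & \textsf{P} (Thm.~\ref{thm-reflexive})\\ \hline
reflexive closure is $2$-crossing & {\wah} (Thm.~\ref{thm-hard-two})\\ \hline
\end{tabular}
\end{table}

Lemma~\ref{lem-examples}(a) and Theorems~\ref{thm-reflexive}--\ref{thm-hard-two} give the following statement about attributes.

\begin{corollary}
\label{cor-attributes}
\prob{GCAI} for $\fc$ is polynomial-time solvable on reflexive $2$-attribute profiles. It is {\nph} on general $2$-attribute profiles and on reflexive $3$-attribute profiles.
\end{corollary}

For a lower bound on the running time, regard \prob{Vertex Cover} on a graph $(V,E)$ as \prob{RBDS} with $R=V$ and $B=E$. The reduction in Theorem~\ref{thm-hard-sc} then produces $1+|V|+3|E|$ individuals, together with an SC axis. At most that many individuals are displaced or disqualify themselves.

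\begin{corollary}
\label{cor-eth}
Unless ETH fails, \prob{GCAI} cannot be solved in $2^{o(r)}n^{O(1)}$ time for either rule on SC profiles with a given axis. Here $r$ may be the number of displaced individuals or the number of individuals who disqualify themselves.
\end{corollary}

Two questions remain. Can one efficiently find an SC axis with the fewest displaced individuals? And can the number of added individuals be approximated within a constant factor for $\fc$ on reflexive $2$-crossing profiles?

\section*{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm-steiner}]
Let $M$ be the set of exceptions, and put $V=V(G)\setminus(M\cup\{\rho\})$. Ballots $Q(v)$ refer to the orderly profile over $V$ in the layout. Thus, for distinct $u,v\in V$, we have $u\in Q(v)$ exactly when $(v,u)$ is an arc of $G$.

Set $w=0$ on $X\cup\{\rho\}$. Call a vertex set $W$ \emph{feasible} if it contains $X\cup\{\rho\}$ and all its vertices are reachable from $\rho$ in $G[W]$. We must compute the minimum weight of a feasible set. We try all at most $2^r$ choices of $W\cap M$ that contain $X\cap M$, and delete the other members of $M$. We may therefore require $M\subseteq W$.

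Put $M_0=M\cup\{\rho\}$, and let $X'$ be the set of terminals in $V$ with no inneighbor in $M_0$. The members of $X'\cup M$ are called \emph{tasks}. If there are no tasks, then $X\cup\{\rho\}$ is feasible and has weight zero. So assume that there is a task.

\medskip\noindent\emph{An auxiliary digraph.}
Let $H$ have a node $\bot$ and a node $(v,\mu)$ for all $v\in V$ and $\mu\in M_0$. The second coordinate records the member of $M_0$ from which $v$ is reached. The arcs entering $(u,\mu)$ have length $w(u)$ and are of two kinds:
\begin{itemize}
\item a \emph{step} from $(v,\mu)$, whenever $u\in Q(v)$ and $u\neq v$;
\item a \emph{jump} from every other node of $H$, whenever $(\mu,u)$ is an arc of $G$.
\end{itemize}
Write $\dist$ for distances in $H$. A node $(v,\mu)$ \emph{serves} $t\in X'$ if $t\in Q(v)$. A node $h$ \emph{serves $m\in M$ with source $\mu\in M_0$} if $(\mu,m)$ is an arc of $G$, or if $h=(v,\mu)$ and $(v,m)$ is an arc of $G$.

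\medskip\noindent\emph{The recurrence.}
Let $h$ be a node of $H$, let $I$ be an interval of $X'$ in the order of the axis, and let $Y\subseteq M$, where $I\cup Y\neq\emptyset$. We define families $\mathcal A(h,I,Y)$ and $\mathcal F(h,I,Y)$ of \emph{records} $(\pi,c)$. Here $\pi\colon Y\to M_0$ assigns sources, and $c$ is a cost.
\begin{enumerate}
\item[(R1)] If $I\cup Y=\{t\}$ with $t\in X'$, then $\mathcal A(h,I,Y)$ is $\{(\emptyset,0)\}$ if $h$ serves $t$, and is empty otherwise. If $I\cup Y=\{m\}$ with $m\in M$, it consists of the records $(m\mapsto\mu,0)$ such that $h$ serves $m$ with source $\mu$.
\item[(R2)] If $|I\cup Y|\geq2$, then $\mathcal A(h,I,Y)$ consists of all $(\pi_1\cup\pi_2,c_1+c_2)$ with $(\pi_i,c_i)\in\mathcal F(h,I_i,Y_i)$ for $i=1,2$. This ranges over all ways to split $I$ into two intervals $I_1,I_2$ and $Y$ into two sets $Y_1,Y_2$ such that both $I_i\cup Y_i$ are nonempty.
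\item[(R3)] $\mathcal F(h,I,Y)$ consists of all $(\pi,\dist(h,h')+c)$ such that $h'$ is reachable from $h$ and $(\pi,c)\in\mathcal A(h',I,Y)$. We allow $h'=h$.
\end{enumerate}
Call $\pi\colon M\to M_0$ \emph{grounded} if iterating $\pi$ takes every member of $M$ to $\rho$.

\begin{claim}
\label{claim-exact}
The minimum weight of a feasible set containing $M$ equals
\[
w(M)+\min\{c\mid(\pi,c)\in\mathcal F(\bot,X',M),\ \pi\text{ grounded}\},
\]
where $\min\emptyset=\infty$.
\end{claim}

$(\leq)$ Take such a record $(\pi,c)$, and unfold the recurrence. Let $P$ be the set of nodes on the shortest paths used in (R3). Every node of $P$ is reachable from $\bot$ in $H[P]$. Every task is served by a node of $P$, and each $m\in M$ is served with source $\pi(m)$. Let $W$ consist of $M_0$, $X$, and the first coordinates of the nodes in $P\setminus\{\bot\}$. Each such node is entered by an arc of one of these paths, so $w(W)\leq w(M)+c$.

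A path in $H[P]$ from $\bot$ to $(v,\mu)$ begins with a jump. Its last jump and the subsequent steps give a walk from $\mu$ to $v$ in $G[W]$. Consequently, each $m\in M$ is reachable from $\pi(m)$ in $G[W]$. Since $\pi$ is grounded, all of $M_0$ is reachable from $\rho$, and hence so are all the first coordinates. A terminal in $X'$ is one of these coordinates or an outneighbor of one. Any other terminal lies in $M$ or has an inneighbor in $M_0$. So $W$ is feasible.

$(\geq)$ Let $W\supseteq M$ be feasible. List its vertices so that $\rho$ comes first and every other vertex has an earlier inneighbor. Apply Lemma~\ref{lem-tree} to the members $v_1,\dots,v_q$ of $W\cap V$, in this order.

For each $i$ we choose $\mu_i\in M_0$ earlier than $v_i$. If $v_i\in Q(\{v_1,\dots,v_{i-1}\})$, let $\mu_i=\mu_j$, where $v_j$ is the parent given by~(i). Otherwise $v_i$ has an earlier inneighbor in $M_0$, and we take this vertex as $\mu_i$. Identify $v_i$ with $(v_i,\mu_i)$. The tree arc entering $v_i$ is then a step of $H$ in the first case, and a jump in the second.

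Next we assign the tasks to tree nodes. A terminal $t\in X'$ has an earlier inneighbor in $W\cap V$. By~(ii), the node $\own(t)$ serves $t$, and we assign $t$ to it. For $m\in M$, take an earlier inneighbor $u$. If $u\in M_0$, assign $m$ to $\bot$ and put $\pi(m)=u$. If $u=v_i$, assign $m$ to $(v_i,\mu_i)$ and put $\pi(m)=\mu_i$. In both cases the node serves $m$ with source $\pi(m)$, and $\pi(m)$ is earlier than $m$. Hence $\pi$ is grounded.

For a tree node $h$, let $I_h\subseteq X'$ and $Y_h\subseteq M$ be the tasks assigned within its subtree. By~(iii), $I_h$ is an interval of $X'$. We show, from the leaves upward, that if $I_h\cup Y_h\neq\emptyset$, then $\mathcal F(h,I_h,Y_h)$ contains a record $(\pi|_{Y_h},c)$ with $c$ at most the total weight of the proper descendants of $h$.

Each task assigned to $h$ gives a record of cost zero at $h$, by (R1) and (R3). Each child $(v,\mu)$ with tasks in its subtree has a record by induction. By (R3) and the triangle inequality, this gives a record at $h$ with the same tasks and sources, at an additional cost of at most $w(v)$. The terminal sets of all these records are disjoint intervals with union $I_h$. Combine the records by (R2) and (R3), from left to right, taking those without terminals last. This completes the induction. For $h=\bot$ we obtain a record $(\pi,c)$ with $c\leq w(W\cap V)$, which proves Claim~\ref{claim-exact}.

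\medskip\noindent\emph{Running time for $r=0$.}
All maps $\pi$ are empty, so we keep only the least cost in each family. The digraph $H$ has at most $n$ nodes, and there are $O(\ell^2)$ intervals, which we process by increasing size. For one interval, (R1) and (R2) take $O(\ell n)$ time in total. Rule (R3) is evaluated for all nodes in $O(n^2)$ time by one run of Dijkstra's algorithm on the reverse of $H$, with the values of $\mathcal A$ as initial labels. The total is $O(\ell^2n^2)$.

\medskip\noindent\emph{Running time in general.}
There can be $(r+1)^r$ maps $\pi$. We keep at most $2^r$ records per family by the rank-based method of~\cite{BCKN}, which we spell out. For $\pi\colon Y\to M_0$, define a vector $\chi_\pi$ over $\mathbb F_2$, indexed by the sets $Z$ with $\rho\in Z\subseteq M_0$. Its entry at $Z$ is~$1$ exactly when, for every $m\in Y$, the set $Z$ contains both or neither of $m$ and $\pi(m)$. For maps with disjoint domains, $\chi_{\pi_1\cup\pi_2}$ is the entrywise product of $\chi_{\pi_1}$ and $\chi_{\pi_2}$.

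For $Y=M$, the vector $\chi_\pi$ has $2^{\nu-1}$ nonzero entries, where $\nu$ is the number of components of the graph on $M_0$ with edges $\{m,\pi(m)\}$. The component of $\rho$ consists of $\rho$ and the vertices that iteration of $\pi$ takes to $\rho$, since this set is connected and no edge leaves it. Hence the entries of $\chi_\pi$ sum to~$1$ in $\mathbb F_2$ if and only if $\pi$ is grounded.

Say that a subfamily \emph{represents} a family if the vector of each record $(\pi,c)$ in the family is a sum of vectors of records in the subfamily, each of cost at most $c$. This relation is transitive. To find a representing subfamily of size at most $2^r$, scan the records by nondecreasing cost, and keep a record if its vector is not spanned by those already kept.

We evaluate the recurrence by increasing $|I\cup Y|$, reducing each family in this way as soon as it is computed. Representation is preserved by unions and by adding a constant to all costs. It is also preserved by the combination in (R2), because the entrywise product is bilinear. So each computed family represents the family defined by (R1)--(R3).

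In particular, the vector of a cheapest grounded record in $\mathcal F(\bot,X',M)$ is a sum of vectors of computed records of no greater cost. Its entries sum to~$1$, so the same is true for one of the summands. That record is grounded, and hence the computed family gives the minimum in Claim~\ref{claim-exact}.

There are $2^rn^{O(1)}$ families. Each has at most $8^rn^{O(1)}$ records before reduction, and the vectors have length at most $2^r$. Including the initial choice of $W\cap M$, the running time is $2^{O(r)}n^{O(1)}$.
\end{proof}

\end{document}
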